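# DOMAIN-INDEPENDENT STABILITY IN THE SUPREMUM NORM FOR BOUNDARY, DISTRIBUTED AND INITIAL CONTROL OF PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which control costs $\lambda$ the $L^\infty$-Lipschitz constant of a box-constrained linear-quadratic parabolic control problem can be chosen independently of the domain, its dimension and the diffusion matrix. Three model problems give three different answers. For the boundary control $\partial_\nu y+y=u$ with terminal observation, this is possible exactly for $\lambda>1$, and the best constant is $1/(\lambda-1)$. On a suitable bounded domain with one singular boundary point, the optimal control is even discontinuous in the supremum norm for every $0<\lambda\le1$. For distributed control with terminal observation, Neumann condition and absorption $d>0$, a constant that is also independent of the horizon exists exactly for $\lambda>1/(4d)$. For initial control with distributed observation, Neumann condition and no absorption, such a constant exists for every $\lambda>0$ and each fixed horizon $T$. It grows like $e^{T/(2\lambda)}$ as $\lambda\to0$, up to powers of $\lambda$.

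**Key words.** Parabolic optimal control, control constraints, Lipschitz stability, supremum norm, irregular domains, transference, Volterra equation

**AMS subject classifications.** 49K40, 49K20, 35K20, 45D05

## 1. Introduction

Tröltzsch [12] proved that the solutions of box-constrained linear-quadratic parabolic problems with distributed, boundary and initial controls are Lipschitz functions of the perturbations in $L^\infty$. His proof starts from an $L^2$-estimate and raises the exponent of integrability step by step, following a method of Alt, Sontag and Tröltzsch [1]. The number of steps grows with the dimension, and every step uses embedding and trace constants of a smooth domain.

For the standard convex examples, the geometry enters neither the $L^2$-estimate nor the maximum principles for the state and adjoint equations. One may therefore suspect that it enters the $L^\infty$-constant only through the method of proof. *Is there an $L^\infty$-Lipschitz constant that serves for all domains at once?*

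The later stability theory has developed in other directions. Malanowski and Tröltzsch [11] and Casas and Tröltzsch [2] treat semilinear equations, Griesse [8] treats state constraints in the elliptic case, and Domínguez Corella, Jork and Veliov [6] treat problems without control cost. These papers work on a fixed regular domain. The only domain-independent $L^\infty$-bound we know of is the elementary one for large control cost $\lambda$, where the optimality system is a contraction.

We study one model problem for each of the three controls of [12]. The first is the example (P) of that paper. The table compares the range of the contraction argument with the range in which a domain-independent constant exists.

| Control and observation | Contraction | Uniform constant exists |
|---|---|---|
| boundary, terminal | $\lambda>1$ | exactly for $\lambda>1$ |
| distributed, terminal (absorption $d>0$, all horizons at once) | $\lambda>1/(2d)$ | exactly for $\lambda>1/(4d)$ |
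| initial, distributed | $\lambda>T$ | for all $\lambda>0$ |

The first threshold can be observed on a single domain. We construct a bounded domain, smooth except at one boundary point, on which example (P) is Lipschitz stable in $L^\infty$ for $\lambda>1$ and discontinuous for every $\lambda\le1$. Hence the regularity assumption on the boundary in [12] cannot simply be dropped.

Two quantities are not determined exactly. For distributed control with fixed $T$ and no absorption, we locate the threshold between $\frac47T$ and $0.61\,T$. For initial control, our two bounds differ by a factor of order $\sqrt{T/\lambda}$.

The upper bounds are obtained by solving the optimality system along each path of the underlying diffusion, where it becomes a scalar Volterra equation. This adapts the transference idea of Coifman and Weiss [3] and Cowling [5] to the multiplication operators generated by the constraints, which do not commute with the semigroup. The scalar problems resemble those behind the $3/2$-stability theorem for delay equations, cf. Yorke [13].

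The lower bounds use rooms joined by thin corridors. Such constructions are familiar in spectral theory, see Colin de Verdière [4] and Hempel, Seco and Simon [9]. A related phenomenon is the dependence on $p$ of the $L^p$-spectrum of the Neumann Laplacian on irregular domains, studied by Kunstmann [10].

## 2. Three control problems

The state equation is
$$
\begin{aligned}
y_t-\operatorname{div}(\mathcal A\nabla y)+d\,y&=v&&\text{in }Q=\Omega\times(0,T),\\
\partial_\nu y+b\,y&=u&&\text{on }\Sigma=\Gamma\times(0,T),\\
y(0)&=w&&\text{in }\Omega,
\end{aligned}\tag{2.1}
$$
where $d\ge0$ is a constant, $b\in\{0,1\}$, and $\partial_\nu$ is the conormal derivative. Except in Theorem 5.4 we assume:

**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^2$-boundary $\Gamma$. The matrix $\mathcal A(x)$ is symmetric, bounded, measurable and uniformly positive definite.

In each problem one control acts and the other two are zero. The acting control lies pointwise between two bounded measurable functions. As in [12], these bounds may coincide on a subset. The perturbation is $q\in L^\infty(\Omega)$, and $\lambda>0$.

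**(P$_u$)** With $b=1$, $d=0$, minimize $\frac12\|y(T)-q\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2_{L^2(\Sigma)}$.

**(P$_v$)** With $b=0$, $d\ge0$, minimize $\frac12\|y(T)-q\|^2_{L^2(\Omega)}+\frac\lambda2\|v\|^2_{L^2(Q)}$.

**(P$_w$)** With $b=0$, $d=0$, minimize $\frac12\|y\|^2_{L^2(Q)}-\int_\Omega qw\,dx+\frac\lambda2\|w\|^2_{L^2(\Omega)}$.

Let $L_u=L_u(\lambda,T)\in[0,\infty]$ be the least constant such that the optimal controls of (P$_u$) satisfy
$$\|u_1-u_2\|_\infty\le L_u\,\|q_1-q_2\|_\infty$$
for all $N$, $\Omega$, $\mathcal A$, all bounds and all $q_1,q_2$. Define $L_v=L_v(\lambda,T,d)$ and $L_w=L_w(\lambda,T)$ in the same way.

A much smaller class suffices for the lower bounds. Fix any $N\ge2$ and $\rho>0$. Let $\mathcal D_\rho$ consist of the $C^\infty$ bodies of revolution about the $x_1$-axis in $\mathbb R^N$ that have flat ends and whose diameter and boundary area are less than $\rho$. All our lower bounds remain valid if only the Laplacian on domains of $\mathcal D_\rho$ is admitted.

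Throughout, $a=T/\lambda$, $f^\pm=\max(\pm f,0)$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$.

## 3. The semigroup and two comparison principles

Let $P_t$ be the self-adjoint semigroup of the form
$$\mathcal E(y,\varphi)=\int_\Omega\mathcal A\nabla y\cdot\nabla\varphi\,dx+b\int_\Gamma y\varphi\,dS,\qquad y,\varphi\in H^1(\Omega).$$
It preserves positivity, is contractive in $L^\infty$, and satisfies
$$\tfrac12\|P_tf\|_2^2+\int_0^t\mathcal E(P_sf,P_sf)\,ds=\tfrac12\|f\|_2^2.\tag{3.1}$$
Since $\mathcal E$ is a regular Dirichlet form on $\bar\Omega$, there is a Markov process $X$ with right-continuous paths such that $P_tf(x)=\mathbb E_xf(X_t)$ almost everywhere [7, Theorem 7.2.1]. Functions are set to zero once the process has been killed.

For (P$_u$), comparison with constant solutions gives
$$\|y(T)\|_\infty\le\|u\|_\infty.\tag{3.2}$$
In this case we define a positive semidefinite operator $G_\Omega$ in $L^2(\Omega)$ by
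$$(G_\Omega f,\varphi)=\int_0^T\!\!\int_\Gamma P_tf\,P_t\varphi\,dS\,dt .$$
It maps $f$ to the terminal state for the control $u(T-t)=P_tf|_\Gamma$, so it is a contraction in $L^\infty$. Let $M(\Omega,\lambda)\le\infty$ be the norm in $L^\infty$ of the $L^2$-operator $(\lambda+G_\Omega)^{-1}$.

The other two problems will lead to the equations
$$f=q-\int_0^\infty\psi(\tau)\,P_{\tau/2}\big(\vartheta_\tau\,P_{\tau/2}f\big)\,d\tau,\tag{3.3}$$
$$f=\vartheta\Big(q-\int_0^\infty\psi(\tau)\,P_\tau f\,d\tau\Big).\tag{3.4}$$
Here $\psi(\tau)=e^{-d\tau}/(2\lambda)$ for $\tau<2T$ and $\psi(\tau)=0$ otherwise. The functions $\vartheta_\tau(x)$ and $\vartheta(x)$ are Borel measurable with values in $[0,1]$. We compare these equations with the scalar equations
$$F(s)=g(s)-\int_0^s\psi(\tau)\,\theta(s,\tau)F(s-\tau)\,d\tau,\tag{3.5}$$
$$F(s)=\theta(s)\Big(g(s)-\int_0^s\psi(\tau)F(s-\tau)\,d\tau\Big)\tag{3.6}$$
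for $s\ge0$, where $g$ and $\theta$ are measurable, $|g|\le1$ and $0\le\theta\le1$. We put $F=0$ for $s<0$.

**LEMMA 3.1.** *Suppose that $|F|\le C$ for all solutions of (3.5), whatever $g$ and $\theta$ are. Then every solution $f\in L^2(\Omega)$ of (3.3) satisfies $\|f\|_\infty\le C\|q\|_\infty$. The same implication holds for (3.6) and (3.4).*

*Proof:* Both equations have at most one solution in $L^2$. For (3.3) this holds because the integral operator is positive semidefinite. For (3.4), a difference of two solutions has the form $f=\vartheta h$, where $h=-Kf$ and $K$ is positive semidefinite. Thus $0\le\int\vartheta h^2\,dx=-(f,Kf)\le0$, and $f=0$.

Let $\|q\|_\infty\le1$. Write the equation as $f=\tilde q-\int\psi(\tau)H_\tau f\,d\tau$. In the first case $H_\tau=P_{\tau/2}\vartheta_\tau P_{\tau/2}$ and $\tilde q=q$. In the second, $H_\tau=\vartheta P_\tau$ and $\tilde q=\vartheta q$. The Volterra equation
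$$f_S=\tilde q-\int_0^S\psi(\tau)H_\tau f_{S-\tau}\,d\tau,\qquad S\ge0,$$
is solved by the absolutely convergent series
$$f_S=\sum_{n\ge0}(-1)^n\int_{\tau_1+\dots+\tau_n\le S}\psi(\tau_1)\cdots\psi(\tau_n)\,H_{\tau_1}\cdots H_{\tau_n}\tilde q\;d\tau_1\cdots d\tau_n .$$

Fix $S$. For each path of $X$, let $F$ solve the scalar equation on $[0,S]$ with $g(s)=q(X_{S-s})$ and with $\theta(s,\tau)=\vartheta_\tau(X_{S-s+\tau/2})$ or $\theta(s)=\vartheta(X_{S-s})$, respectively. By the Markov property, the expectation of the $n$-th term in the Neumann series for $F(S)$ is the $n$-th term above. Hence $f_S(x)=\mathbb E_xF(S)$ and $\|f_S\|_\infty\le C$.

The means $f^\eta=\eta\int_0^\infty e^{-\eta S}f_S\,dS$ are also bounded by $C$, and they solve
$$f^\eta=\tilde q-\int_0^\infty\psi(\tau)e^{-\eta\tau}H_\tau f^\eta\,d\tau .$$
Every weak $L^2$-limit point as $\eta\downarrow0$ solves the original equation and therefore equals $f$. □

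**LEMMA 3.2.**

(i) *If $4d\lambda>1$, the solutions of (3.5) satisfy $|F|\le(4d\lambda+1)/(4d\lambda-1)$.*

(ii) *If $d=0$ and $0.61\,a<1$, the solutions of (3.5) have a bound depending only on $a$.*

(iii) *If $d=0$, the solutions of (3.6) satisfy $|F|\le2e^{a/2}$.*

*Proof:* (i) Put $\xi_\pm(s)=(2\lambda)^{-1}\int_0^se^{-d\tau}F^\pm(s-\tau)\,d\tau$. Then
$$F^\pm\le1+\xi_\mp,\qquad \xi_\pm'=-d\,\xi_\pm+F^\pm/(2\lambda).$$
At each point one of $F^+$, $F^-$ vanishes. For $r=(\xi_+^2+\xi_-^2)^{1/2}$ this gives
$$rr'\le-dr^2+\frac{\max(\xi_+,\xi_-)+\xi_+\xi_-}{2\lambda}\le-dr^2+\frac{r+r^2/2}{2\lambda}.$$
Since $r(0)=0$, we obtain $r\le2/(4d\lambda-1)$. Finally, $|F|\le1+r$.

In (ii) and (iii) we rescale $s$ so that the kernel equals $a$ on $(0,1)$ and vanishes elsewhere.

(ii) Let $\sigma\in\{-1,1\}$ be the sign of $F$. Only values of the opposite sign can increase $|F(s)|$, so
$$|F(s)|\le1+\frac a2\int_0^1\big(1-\sigma(s)\sigma(s-\tau)\big)|F(s-\tau)|\,d\tau .$$
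Fix $S$, and choose $\eta>0$ with $0.61\,ae^\eta<1$. Put $U(s)=e^{-\eta(S-s)}|F(s)|$ on $[0,S]$ and $U=0$ elsewhere. Multiply the inequality by $e^{-\eta(S-s)}U(s)$ and integrate. Plancherel's theorem and $-0.22\le(\sin\omega)/\omega\le1$ yield
$$
\|U\|_2^2\le\frac{\|U\|_2}{\sqrt{2\eta}}+\frac{ae^\eta}2\int_{\mathbb R}\big(|\widehat U|^2-|\widehat{\sigma U}|^2\big)\frac{\sin\omega}\omega\,\frac{d\omega}{2\pi}
\le\frac{\|U\|_2}{\sqrt{2\eta}}+0.61\,ae^\eta\|U\|_2^2 .
$$
Thus $\|U\|_2$ is bounded independently of $S$, and $|F(S)|\le1+ae^\eta\|U\|_2$.

(iii) Now put $\xi_\pm(s)=a\int_{s-1}^sF^\pm$. Equation (3.6) gives
$$F^\pm\le(1-\xi_\pm+\xi_\mp)^+.\tag{3.7}$$
Fix $S$, and let $m$ be the largest value of $\max(\xi_+,\xi_-)$ on $[0,S]$. We may assume $m>0$. Let $s$ be the first time at which $m$ is attained, say $\xi_+(s)=m$. Then $F>0$ at points arbitrarily close to $s$ on the left, since otherwise $m$ would have been attained earlier. By (3.7) and continuity, $\xi_-(s)\ge m-1$. Hence both $\xi_+(s)$ and $\xi_-(s)$ are at least $m-1$.

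One of the sets $\{F>0\}$, $\{F<0\}$ meets $(s-1,s)$ in measure at most $1/2$. Suppose it is the first; the other case is identical. For $t\in[s-1,s]$ let $Z(t)=a\int_{s-1}^tF^+\le\xi_+(t)$. By (3.7),
$$Z'\le a\,\chi_{\{F>0\}}\,(1+m-Z).$$
Consequently,
$$2\ge1+m-\xi_+(s)=1+m-Z(s)\ge(1+m)e^{-a/2}.$$
It follows that $|F|\le1+m\le2e^{a/2}$ on $[0,S]$. □

The second principle compares the control problems with finite chains. Given integers $n,J\ge1$ and numbers $\kappa_0,\dots,\kappa_J\ge0$, define a matrix $B$ by
$$(Bz)_i=n(z_i-z_{i+1})+\kappa_iz_i\quad(0\le i<J),\qquad(Bz)_J=\kappa_Jz_J .$$
Then $e^{-tB}$ describes a chain that jumps from $i$ to $i+1$ at rate $n$ and is killed at rate $\kappa_i$. We write $|z|$ for the maximum norm.

**THEOREM 3.3.** *Let $z\in\mathbb R^{J+1}$. Each of the following statements holds if the Lipschitz constant appearing in it is finite.*

(i) *If $\kappa_J>0$ and $G=\int_0^\infty e^{-tB}\operatorname{diag}(\kappa)\,e^{-tB}dt$, then $|Gz|\le L_u|\lambda z+Gz|$.*

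(ii) *Let $\kappa=0$, and let $\Theta(t)$ be a measurable diagonal matrix with entries in $[0,1]$. If $G=\int_0^Te^{-2dt}e^{-tB}\Theta(t)e^{-tB}dt$, then $|z|\le L_v|\lambda z+Gz|$.*

(iii) *Let $\kappa=0$, $c>0$ and $G=\int_0^Te^{-2tB}dt$. If $\lambda|z_i|+\operatorname{sign}(z_i)(Gz)_i\le c$ whenever $z_i\ne0$, then $|z|\le cL_w$.*

*It suffices to form $L_u,L_v,L_w$ with the Laplacian on domains of $\mathcal D_\rho$. In* (i)*, $L_u$ may also be replaced by $\sup_{\Omega\in\mathcal D_\rho}M(\Omega,\lambda)$.*

The proof occupies section 6.

## 4. Optimality conditions and stability in $L^2$

Each problem is strictly convex and has a unique solution. Let $\mathcal P$ denote the pointwise projection onto the admissible interval, and put $f=q-y(T)$. The optimality conditions, cf. [12, sections 4 and 5], are respectively
$$
u(T-t)=\mathcal P\Big(\frac{P_tf|_\Gamma}\lambda\Big),\qquad
v(T-t)=\mathcal P\Big(\frac{e^{-dt}P_tf}\lambda\Big),\qquad
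w=\mathcal P\Big(\frac1\lambda\Big(q-\int_0^TP_{2t}w\,dt\Big)\Big).\tag{4.1}
$$

We write $\delta$ for differences belonging to two perturbations. The difference quotients of $\mathcal P$ lie in $[0,1]$, and for (P$_v$) we have $y(T)=\int_0^Te^{-dt}P_tv(T-t)\,dt$. Hence $\delta f$ solves an equation (3.3) for (P$_v$), and $\lambda\,\delta w$ solves an equation (3.4) for (P$_w$). In both cases the datum is $\delta q$.

**LEMMA 4.1.** *The optimal controls are Lipschitz functions of $q$ in $L^2$, with constant $1/(2\sqrt\lambda)$ for* (P$_u$) *and* (P$_v$)*, and with constant $1/\lambda$ for* (P$_w$).

*Proof:* Adding the variational inequalities for two perturbations gives
$$\lambda\|\delta u\|_2^2\le(\delta q,\delta y(T))-\|\delta y(T)\|_2^2\le\tfrac14\|\delta q\|_2^2,$$
and likewise for $v$. For $w$ it gives $\lambda\|\delta w\|_2^2\le(\delta q,\delta w)$. □

## 5. Stability in $L^\infty$

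In this section $s_i=i/n$. In statements about chains, $o(1)$ refers to $n\to\infty$ and is uniform in $i$.

**THEOREM 5.1.** *For every $T>0$ we have $L_u=1/(\lambda-1)$ if $\lambda>1$, and $L_u=\infty$ if $\lambda\le1$.*

*Proof:* By (4.1) and (3.2),
$$\lambda\|\delta u\|_\infty\le\|\delta f\|_\infty\le\|\delta q\|_\infty+\|\delta u\|_\infty .$$
This proves the upper bound. For the lower bound we construct approximate eigenvectors of the matrix $G$ in Theorem 3.3(i), with any prescribed eigenvalue in $(-1,0)$.

Fix $\alpha>0$ and $\beta\in(0,1)$. Put $c_0=0$ and $c_k=4^k$ for $k\ge1$. On $[0,c_1]$ choose a continuous function $f$ with support in $[1,3]$ and $\max|f|=1$. Extend it successively for $k=1,2,\dots$ by the reflections
$$f(2c_k-s)=-\beta^{k-j}f(s)\qquad(c_j\le s\le c_{j+1},\ 0\le j<k)\tag{5.1}$$
and by $f=0$ on $[2c_k,c_{k+1}]$. By induction, $f$ is continuous, vanishes within distance $1$ of every $c_k$, and satisfies $|f|\le\beta^k$ on $[c_k,c_{k+1}]$.

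Fix $K$, and let $J=nc_{K+1}$ and $z_i=f(s_i)$. We call the states $nc_1,\dots,nc_K$ *gates*. Put $\kappa_i=\alpha n$ at the gates, $\kappa_J=1$, and $\kappa_i=0$ elsewhere. The number $(e^{-tB})_{il}\,\kappa_l$ is the probability density for the chain started at $i$ to be killed at the state $l$ at time $t$. Since $z_J=0$, we obtain
$$(Gz)_i=\sum_{k=1}^K\mathbb E_i\big[(e^{-\zeta B}z)_{nc_k}\,;\ \text{killed at gate }k\big],\tag{5.2}$$
where $\zeta$ is the killing time.

Let $c_j<s_i\le c_{j+1}$, or $i=j=0$. The chain passes each gate with probability $(1+\alpha)^{-1}$. It is therefore killed at gate $k>j$ with probability $\alpha(1+\alpha)^{-(k-j)}$. Conditionally on this event, $\zeta$ is a sum of independent exponential variables, and this sum has mean $c_k-s_i+O(1/n)$ and variance $O(1/n)$. The same reasoning, with $f=0$ near $c_k$ and $3c_k<c_{k+1}$, gives
$$(e^{-tB}z)_{nc_k}=(1+\alpha)^{-1}f(c_k+t)+o(1)\qquad\text{uniformly for }0\le t\le2c_k .$$
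Inserting this in (5.2) and using (5.1), we find
$$(Gz)_i=\sum_{k=j+1}^K\frac{\alpha f(2c_k-s_i)}{(1+\alpha)^{k-j+1}}+o(1)=-z_i\sum_{l=1}^{K-j}\frac{\alpha\beta^l}{(1+\alpha)^{l+1}}+o(1).$$
The full series has the sum
$$\mu=\frac{\alpha\beta}{(1+\alpha)(1+\alpha-\beta)} .$$
Since $|z_i|\le\beta^j$, it follows that $|Gz+\mu z|\le\beta^K+o(1)$.

Suppose that $L_u<\infty$. Apply Theorem 3.3(i), and let first $n$ and then $K$ tend to infinity. This gives $\mu\le L_u|\lambda-\mu|$. Every $\mu\in(0,1)$ arises from suitable $\alpha$ and $\beta$. Hence $\lambda>1$ and $L_u\ge1/(\lambda-1)$. □

In the next two proofs $\kappa=0$, and the chain is a Poisson process stopped at $J$. For a continuous function $\varphi$ vanishing on $[J/n,\infty)$, identified with the vector $(\varphi(s_i))$, Chebyshev's inequality gives
$$(e^{-tB}\varphi)_i=\varphi(s_i+t)+o(1).\tag{5.3}$$
This is uniform for $t\le2T$ and for $\varphi$ in a bounded, uniformly equicontinuous family.

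**THEOREM 5.2.** (i) *Let $d>0$ and $\lambda_*=1/(4d)$. If $\lambda\le\lambda_*$, then $\sup_{T>0}L_v=\infty$. If $\lambda>\lambda_*$, then*
$$\frac1{\lambda-\lambda_*}\le\sup_{T>0}L_v\le\frac{1+\lambda_*/\lambda}{\lambda-\lambda_*}.$$
(ii) *Let $d=0$. Then $L_v<\infty$ for $\lambda>0.61\,T$, and $L_v=\infty$ for $\lambda\le\frac47T$.*

*Proof:* We have $\lambda\|\delta v\|_\infty\le\|\delta f\|_\infty$. The upper bounds thus follow from Lemma 3.1 and Lemma 3.2(i), (ii).

For the lower bounds, assume $L_v<\infty$ and put $If(s)=\int_0^Te^{-2dt}f(s+2t)\,dt$. We claim that, for periodic piecewise continuous $f$ and $c\ge0$,
$$\lambda f^+\le c+If^-\ \text{ and }\ \lambda f^-\le c+If^+\quad\Longrightarrow\quad\|f\|_\infty\le cL_v.\tag{5.4}$$

Multiply $f$ by a continuous cutoff that vanishes at its jumps and equals $1$ outside short intervals around them. Then multiply by a slowly varying cutoff with compact support in $(0,\infty)$. This changes $c$ and $\|f\|_\infty$ arbitrarily little, so it suffices to prove (5.4) for continuous $f$ with compact support in $(0,\infty)$.

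For $c'>c$ put
$$\theta_\pm=(\lambda f^\pm-c')^+/If^\mp,$$
with the value zero where the numerator vanishes. On the support of the numerator, the denominator is at least $c'-c$. Thus $\theta_\pm$ is continuous, and $0\le\theta_\pm\le1$.

Take $J/n$ beyond the support of $f$, and let $z_i=f(s_i)$. Put $\Theta_{ii}(t)=\theta_+(s_i-t)$ if $(e^{-tB}z)_i<0$, and $\Theta_{ii}(t)=\theta_-(s_i-t)$ otherwise. By (5.3),
$$(\Theta(t)e^{-tB}z)_i=-\theta_+(s_i-t)f^-(s_i+t)+\theta_-(s_i-t)f^+(s_i+t)+o(1).$$
A second application of (5.3) gives
$$(Gz)_i=\big(-\theta_+If^-+\theta_-If^+\big)(s_i)+o(1).$$
Hence $|\lambda z+Gz|\le c'+o(1)$, and Theorem 3.3(ii) proves (5.4).

For (i), let $f$ be a square wave with values $\pm1$. As its period tends to zero, $If^\pm$ converges uniformly to $\lambda_T=(1-e^{-2dT})/(4d)$. By (5.4), $1\le(\lambda-\lambda_T)^+L_v$. Now let $T\to\infty$.

For (ii), define $\Phi$ by
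$$\Phi(s)=1-\tfrac74\big(s-\tfrac5{14}\big)^+\quad\text{on }\big[0,\tfrac9{14}\big),\qquad\Phi\big(s+\tfrac9{14}\big)=-\Phi(s).$$
Its integral over $[0,\frac9{14})$ is $\frac47$. For $s$ in this interval,
$$\int_{s-1}^s\Phi^-=\tfrac47-\big(s-\tfrac5{14}\big)^+=\tfrac47\,\Phi(s).$$
If $\lambda\le\frac47T$, then $f(s)=\Phi(-s/(2T))$ satisfies the hypothesis of (5.4) with $c=0$. This contradicts $L_v<\infty$. □

**THEOREM 5.3.** *For all $\lambda,T>0$ we have $\lambda L_w\le2e^{T/(2\lambda)}$. If $\lambda<T$, then also*
$$\lambda L_w\ge\Big(\frac\lambda{eT}\Big)^{1/2}e^{T/(2\lambda)}.$$

*Proof:* The upper bound follows from Lemma 3.1 and Lemma 3.2(iii). For the lower bound, let $a>1$ and put
$$\mu=a-1,\qquad\eta=\frac{\ln a}{a-1}\in(0,1),\qquad r=\frac{1-\eta}2,\qquad h=\frac{1+\eta}2 .$$
Define $\Phi(s)=e^{\mu(r-s)}$ on $[0,r]$, $\Phi=0$ on $(r,h)$, and $\Phi(s+h)=-\Phi(s)$.

Let $0\le s\le r$. The interval $(s-1,s)$ contains the beginning of the current bump, the whole preceding negative bump, and the part of the bump before that whose local coordinate exceeds $s+\eta$. Therefore
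$$\Phi(s)+a\int_{s-1}^s\Phi=\Phi(s)-a\int_s^{\min(s+\eta,r)}\Phi .$$
If $s+\eta\le r$, the right-hand side vanishes, because $e^{-\mu\eta}=1/a$. Otherwise it equals $\Phi(s)-\frac a\mu(\Phi(s)-1)\le1$. By antiperiodicity, $f(s)=\Phi(-s/(2T))$ satisfies
$$\lambda|f(s)|+\operatorname{sign}f(s)\int_0^Tf(s+2t)\,dt\le\lambda\qquad\text{wherever }f(s)\ne0 .$$

Multiplying $f$ by a slowly varying cutoff with compact support in $(0,\infty)$ increases the right-hand side arbitrarily little. Put $z_i=f(s_i)$ for this modified function. Relation (5.3) holds away from its finitely many jumps, and the times $t$ for which $s_i+2t$ is close to a jump have small measure. Hence
$$(Gz)_i=\int_0^Tf(s_i+2t)\,dt+o(1).$$
Theorem 3.3(iii) now gives $\lambda L_w\ge\max\Phi=e^{\mu r}=e^{(a-1)/2}/\sqrt a$. □

**Remark:** The threshold in Theorem 5.2(ii) is caused by the constraints. Without them, (3.3) reduces to (3.4) with $\vartheta=1$, so that $2e^{a/2}/\lambda$ is a Lipschitz constant for every $\lambda$.

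Our last result in this section concerns the example of [12], that is, (P$_u$) with the Laplacian and $|u|\le1$. We pose it on a domain whose boundary has finite area and is smooth except at one point. There $\mathcal E$ is a closed Dirichlet form on $\{y\in H^1(\Omega):y|_\Gamma\in L^2(\Gamma)\}$, and this space contains the constants. Relations (3.1), (3.2), (4.1), Lemma 4.1 and the upper bound of Theorem 5.1 hold with unchanged proofs.

**THEOREM 5.4.** *Let $N\ge2$ and $T>0$. There is a bounded domain $\Omega\subset\mathbb R^N$, whose boundary has finite area and is $C^\infty$ except at one point, on which the optimal controls $u_q$ of this example behave as follows.*

(i) *For $\lambda>1$, the map $q\mapsto u_q$ is Lipschitz in $L^\infty$ with constant $1/(\lambda-1)$.*

(ii) *For each $\lambda\in(0,1]$ there is $q\in L^\infty(\Omega)$ such that $\|u_{sq}\|_\infty=1$ for all $s>0$, whereas $u_0=0$.*

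*Proof:* Only (ii) remains to be shown. Let $(\lambda_k)$ contain every rational number of $(0,1]$ infinitely often. By the last sentence of Theorem 3.3 and the proof of Theorem 5.1, there are domains $\Omega_k\in\mathcal D_{2^{-k}}$ with $M(\Omega_k,\lambda_k)>k$. Arrange them along the $x_1$-axis with gaps $2^{-k}$. Join neighbouring flat ends by thin axial tubes with rounded corners, and call the result $\Omega$.

We claim that $M(\Omega,\lambda_k)>k$ as soon as the openings in $\partial\Omega_k$ are small enough, regardless of the other tubes. Otherwise there are such domains $\Omega^j$ with $M(\Omega^j,\lambda_k)\le k$ whose openings in $\partial\Omega_k$ shrink to points. Let $P_t^j$ be their semigroups, and let $P_t$ be that of $\Omega_k$.

Extend any $q\in L^\infty(\Omega_k)$ by zero, and put $f^j=(\lambda_k+G_{\Omega^j})^{-1}q$. These functions are bounded in $L^2(\Omega^j)$. Along a subsequence they converge weakly on $\Omega_k$ to some $f$ with $\|f\|_\infty\le k\|q\|_\infty$.

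Since $N\ge2$, the test functions vanishing near the limit points of the openings are dense in $H^1(\Omega_k)$. Together with (3.1), this shows that $P^j_tf^j$ converges weakly to $P_tf$ in $L^2(0,T;H^1(\Omega_k))$. In the same way, $P_t^j\varphi$ converges weakly to $P_t\varphi$ for every $\varphi\in L^2(\Omega_k)$, extended by zero, and the values at $t=T$ converge weakly in $L^2(\Omega_k)$.

For the datum $\varphi$, the identities (3.1) on $\Omega^j$ and on $\Omega_k$ have the same right-hand side. Weak lower semicontinuity therefore forces the boundary values of $P^j_t\varphi$ to converge strongly in $L^2$ on $\partial\Omega_k\times(0,T)$. It also forces their $L^2$-norm on the rest of the boundary to tend to zero. Thus $(G_{\Omega^j}f^j,\varphi)\to(G_{\Omega_k}f,\varphi)$, and $(\lambda_k+G_{\Omega_k})f=q$. As $q$ was arbitrary, $M(\Omega_k,\lambda_k)\le k$. This contradiction proves the claim.

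Choose all tubes accordingly, and so thin that the total boundary area is finite. Then $M(\Omega,\lambda)=\infty$ for all rational $\lambda\in(0,1]$. The spectrum of the bounded operator $G_\Omega$ in $L^\infty$ is closed, so it contains $[-1,0]$. For $\lambda\in(0,1]$ the operator $\lambda+G_\Omega$ is injective, and hence it is not surjective in $L^\infty$.

Take $q$ outside its range. If $\|u_{sq}\|_\infty<1$ for some $s>0$, the projection in (4.1) can be omitted. The bounded function $f=sq-y(T)$ then solves $(\lambda+G_\Omega)f=\lambda sq$, which is impossible. □

## 6. Rooms and corridors

It remains to prove Theorem 3.3. Let positive masses $m_0,\dots,m_J$ and conductances $\gamma_0,\dots,\gamma_{J-1}$ be given. Choose *rooms* $D_0,\dots,D_J$, which are smooth convex bodies of revolution with flat ends and with $|D_i|=m_i$. By stretching a room along the axis at constant volume, we can give $|\partial D_i|$ any sufficiently large value.

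Put $\sigma_i=b\,|\partial D_i|$ and $\langle z,\varphi\rangle=\sum m_iz_i\varphi_i$. We define a matrix $\tilde B$, self-adjoint for this inner product, by
$$\langle\tilde Bz,\varphi\rangle=\sum_i\gamma_i(z_{i+1}-z_i)(\varphi_{i+1}-\varphi_i)+\sum_i\sigma_iz_i\varphi_i .$$

For small $\varepsilon>0$, place the rooms along the $x_1$-axis with gaps of length $\ell=\varepsilon^{1/N}$. Join $D_i$ to $D_{i+1}$ by an axial cylinder whose cross-section has measure $\omega_i=\varepsilon\ell\gamma_i$. Its radius $r_i$ is of order $\ell^{(N+1)/(N-1)}$, so $r_i/\ell\to0$. Round the reentrant corners by adding, inside the gaps, pieces of volume $O(r_i^N)$ and boundary area $O(r_i^{N-1})$.

We obtain a $C^\infty$ domain $\Omega_\varepsilon$. It differs from $\bigcup D_i$ by volume $o(1)$, and its boundary $\Gamma_\varepsilon$ differs from $\bigcup\partial D_i$ by area $o(1)$. In this section $o(1)$ refers to $\varepsilon\to0$. Let $P^\varepsilon_t$ be the semigroup of
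$$\mathcal E_\varepsilon(y,\varphi)=\frac1\varepsilon\int_{\Omega_\varepsilon}\nabla y\cdot\nabla\varphi\,dx+b\int_{\Gamma_\varepsilon}y\varphi\,dS .$$
For a function $y$, let $\bar y$ be the vector of its means over the rooms. For a vector $\varphi$, let $\varphi^\varepsilon$ be the continuous function of $x_1$ that equals $\varphi_i$ on $D_i$ and is affine in the gaps.

**LEMMA 6.1.** *Fix $\varphi\in\mathbb R^{J+1}$. For all bounded $y\in H^1(\Omega_\varepsilon)$, with $E=\mathcal E_\varepsilon(y,y)^{1/2}$,*
$$|(y,\varphi^\varepsilon)-\langle\bar y,\varphi\rangle|\le o(1)\|y\|_\infty,\qquad
|\mathcal E_\varepsilon(y,\varphi^\varepsilon)-\langle\tilde B\bar y,\varphi\rangle|\le o(1)\,(\|y\|_\infty+E).$$

*Proof:* The first estimate holds because the volume outside the rooms tends to zero. Poincaré's inequality gives
$$\|y-\bar y_i\|_{H^1(D_i)}\le C\sqrt\varepsilon\,E.\tag{6.1}$$
By the trace theorem in $D_i$, the boundary term of $\mathcal E_\varepsilon(y,\varphi^\varepsilon)$ equals $\sum\sigma_i\bar y_i\varphi_i$ up to an error of the stated size.

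The $i$-th cylinder contributes exactly $\gamma_i(\varphi_{i+1}-\varphi_i)$ times the difference of the means of $y$ over its two end discs. We use the trace embedding of $H^1(D_i)$ into $L^p(\partial D_i)$, with $p=2(N-1)/(N-2)$ for $N\ge3$ and $p=4$ for $N=2$. By (6.1), the mean over a disc differs from the mean over the adjacent room by at most $C\omega_i^{-1/p}\sqrt\varepsilon\,E$. The factor $\omega_i^{-1/p}\sqrt\varepsilon$ is $O(\ell^{1/(N-1)})$ for $N\ge3$ and $O(\ell^{1/4})$ for $N=2$.

Finally, the rounded corners contribute at most
$$C(\varepsilon\ell)^{-1}r_i^{N/2}\sqrt\varepsilon\,E\le C(r_i/\ell)^{1/2}E .\qquad\square$$

**LEMMA 6.2.** *Let $f_\varepsilon$ be uniformly bounded, with $\bar f_\varepsilon\to z$. Then $P_t^\varepsilon f_\varepsilon\to(e^{-t\tilde B}z)_i$ in $L^2(0,t_1;H^1(D_i))$ for every $i$ and every $t_1<\infty$. If $b=1$, then also*
$$\lim_{t_1\to\infty}\ \limsup_{\varepsilon\to0}\int_{t_1}^\infty\!\!\int_{\Gamma_\varepsilon}|P^\varepsilon_tf_\varepsilon|^2\,dS\,dt=0 .$$

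*Proof:* The function $p(t)=P_t^\varepsilon f_\varepsilon$ is uniformly bounded, and so is $\int_0^\infty\mathcal E_\varepsilon(p,p)\,dt$ by (3.1). Testing its equation with the functions $\varphi^\varepsilon$ and applying Lemma 6.1, we get
$$\bar p(t)=z-\int_0^t\tilde B\bar p(s)\,ds+o(1)$$
uniformly on $[0,t_1]$. Gronwall's lemma and (6.1) prove the first assertion.

By (3.1), the integral in the second assertion is at most
$$\tfrac12\|p(t_1)\|_2^2\le\tfrac12\int_{t_1-1}^{t_1}\|p(t)\|^2_2\,dt .$$
As $\varepsilon\to0$, the last expression tends to $\frac12\int_{t_1-1}^{t_1}\langle e^{-t\tilde B}z,e^{-t\tilde B}z\rangle\,dt$. This tends to zero as $t_1\to\infty$, since $\tilde B$ is positive definite. □

*Proof of Theorem 3.3:* We first reduce the assertions to matrices $\tilde B$. For $R>1$ take $m_i=R^i$ and $\gamma_i=nR^i$. In case (i) take $b=1$ and $\sigma_i=(\kappa_i+1/R)R^i$. In the other cases take $b=0$.

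As $R\to\infty$, we have $\tilde B\to B$ and $\sigma_i/m_i\to\kappa_i$. The matrices $G$ formed with $\tilde B$ and $\sigma_i/m_i$ converge as well. In case (i) this uses that all eigenvalues of $B$ are positive. It is therefore enough to prove the assertions for these matrices, which are self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$.

In (i), multiplying all $\gamma_i$ and $\sigma_i$ by a common factor leaves $G$ unchanged. We may thus assume that the $\sigma_i$ are large enough to be the boundary areas of rooms. In (ii), continuity allows us to assume that $\Theta(t)$ is the identity for small $t$.

Next we identify the control problems. For $b=0$, the heat equation on $\sqrt\varepsilon\,\Omega_\varepsilon$ becomes the equation of $\mathcal E_\varepsilon$ after rescaling space. For $b=1$, the heat equation on $\varepsilon\,\Omega_\varepsilon$ with $\partial_\nu y+y=u$ does so after dividing both space and time by $\varepsilon$, which changes the horizon to $T/\varepsilon$. In each case all terms of the objective acquire the same factor, so $\lambda$ is unchanged. For small $\varepsilon$ these domains belong to $\mathcal D_\rho$.

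Let $L$ be the finite constant in question. Below we choose a vector $q$ and use the perturbation $q^\varepsilon$. By homogeneity we may assume $L|q|<1$. The control has the bounds $\pm1$ on a specified set and is fixed at zero elsewhere. Comparison with the perturbation zero shows that the optimal control is bounded by $L|q|$, so the bounds $\pm1$ are inactive.

(i) Put $q=z+Gz/\lambda$, and let the control act on the whole boundary. The functions $f_\varepsilon=q^\varepsilon-y(T/\varepsilon)$ are uniformly bounded by (3.2). For every vector $\varphi$ they satisfy
$$\lambda(f_\varepsilon,\varphi^\varepsilon)+\int_0^{T/\varepsilon}\!\!\int_{\Gamma_\varepsilon}P^\varepsilon_tf_\varepsilon\,P^\varepsilon_t\varphi^\varepsilon\,dS\,dt=\lambda(q^\varepsilon,\varphi^\varepsilon).$$
By Lemma 6.2, every limit point $z'$ of $\bar f_\varepsilon$ solves $\lambda z'+Gz'=\lambda q$. Hence $z'=z$, and the room means of the terminal state tend to $Gz/\lambda$. Now (3.2) yields $|Gz|\le\lambda L|q|=L|\lambda z+Gz|$.

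The argument also applies if $L$ is a bound for $M(\Omega,\lambda)$ on $\mathcal D_\rho$. Indeed, the unconstrained optimal control is the trace of $P_t(\lambda+G_\Omega)^{-1}$ applied to the target, and so it is again bounded by $L|q|$.

(ii) Put $q=z+Gz/\lambda$. By a hyperplane $x_1=\text{const}$, cut from $D_i$ a set $E_i(t)$ of measure $\Theta_{ii}(t)m_i$. Let $v(T-t)$ act on $E(t)=\bigcup_iE_i(t)$. Then $f_\varepsilon=q^\varepsilon-y(T)$ is uniformly bounded, and
$$\lambda(f_\varepsilon,\varphi^\varepsilon)+\int_0^Te^{-2dt}\!\int_{E(t)}P^\varepsilon_tf_\varepsilon\,P^\varepsilon_t\varphi^\varepsilon\,dx\,dt=\lambda(q^\varepsilon,\varphi^\varepsilon).$$
As before, $\bar f_\varepsilon\to z$. For small $t$ we have $\lambda v(T-t)=e^{-dt}P_t^\varepsilon f_\varepsilon$ in all rooms. Letting $t\downarrow0$ gives $|\bar f_\varepsilon|\le\lambda L|q|$. Hence $|z|\le L|\lambda z+Gz|$.

(iii) If $z_i=0$, put $q_i=\theta_i=0$. Otherwise put
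$$q_i=c\operatorname{sign}z_i,\qquad\theta_i=\frac{\lambda z_i}{q_i-(Gz)_i}.$$
The hypothesis gives $0\le\theta_i\le1$, and
$$\lambda z_i=\theta_i\,\big(q_i-(Gz)_i\big),\qquad 0\le i\le J.\tag{6.2}$$
This system determines $z$ uniquely, by the argument at the beginning of the proof of Lemma 3.1.

Let $w$ act on a set $E\subset\bigcup D_i$ with $|E\cap D_i|=\theta_im_i$. The optimal control satisfies
$$\lambda w_\varepsilon=\chi_E\Big(q^\varepsilon-\int_0^TP^\varepsilon_{2t}w_\varepsilon\,dt\Big).$$
Taking means over the rooms and applying Lemma 6.2, we see that every limit point of $\bar w_\varepsilon$ solves (6.2). Thus $\bar w_\varepsilon\to z$, and $|z|\le L|q|\le cL$. □
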